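# The Complexity of Tuning MATCHA: Approximation Schemes and a Tight Lower Bound under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

MATCHA runs decentralized SGD by sampling matchings from a fixed decomposition of the network. Its error bound is governed by a spectral norm $\rho$, which depends on the activation probabilities and on a mixing weight. Their joint optimization is non-convex, so MATCHA chooses them separately. We determine how far an efficient algorithm can improve on this choice. For a graph with $m$ nodes and maximal degree $\Delta$, given with a decomposition into at most $\Delta+1$ matchings, we compute a $(1-\varepsilon)$-optimal spectral gap $1-\rho$ in time $m^{O(1/\varepsilon)}$, for any communication budget. Exact optimization is NP-hard, and under the Gap Exponential Time Hypothesis (Gap-ETH) the exponent $\Omega(1/\varepsilon)$ is necessary. Both bounds extend to arbitrarily correlated activations with a separate nonnegative random weight for each matching. If the decomposition is unrestricted, or if doubly stochastic weights may be chosen edge by edge, then no polynomial-time approximation scheme exists unless P = NP.

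## 1 Introduction

In decentralized SGD, every iteration ends with an exchange of models between neighbors. MATCHA, due to Wang, Sahu, Yang, Joshi and Kar [1], shortens this exchange. It splits the links into $M\le\Delta+1$ matchings, activates matching $j$ with probability $p_j$, and gives every active link the weight $\alpha$. These choices enter its convergence theorem only through a spectral norm $\rho$. The network terms of that theorem, and of the later unified analysis [2], scale as $(1-\rho)^{-1}$ and $(1-\rho)^{-2}$ when $\rho$ approaches $1$.

**The Joint Design Problem.** The best guarantee for a given communication time therefore comes from maximizing the gap $1-\rho$ over $p$ and $\alpha$ together. Section 4 of [1] observes that this problem is non-convex and asserts, without proof, that it cannot be solved efficiently. MATCHA instead maximizes the algebraic connectivity of the expected graph and then tunes $\alpha$. This leaves open whether the joint problem is hard, and how close to its optimum one can get.

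**Main Contributions.** The decomposition and the budget are part of the input throughout.

1. **An Approximation Scheme for Joint Tuning.** For $M\le\Delta+1$, we obtain a $1-\varepsilon$ fraction of the optimal gap in time $m^{O(1/\varepsilon)}$ (Theorem 2). For comparison, separate tuning loses a worst-case factor $\Theta(b)$ at a budget of $b\ge2$ matchings per iteration (Theorem 1).

2. **Correlated Activations and Unequal Weights.** The same running time suffices to optimize over all joint distributions of nonnegative matching weights. This class includes periodic communication and the sampling of one matching at a time (Theorem 3).

3. **A Matching Lower Bound.** Both problems are NP-hard, even when $M=\Delta$. Under Gap-ETH, both need time $m^{\Omega(1/\varepsilon)}$ (Theorem 4).

4. **The Limits of Approximability.** A fixed relative accuracy becomes NP-hard if $M$ is unrestricted. The same happens with $M=\Delta$ if one optimizes over doubly stochastic matrices whose weights may vary within a matching (Theorem 5).

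**Connection to Earlier Work on Mixing Matrix Design.** Optimal static weights [3] and optimal single-edge gossip [4] are given by semidefinite programs. Work after MATCHA samples from designed lists of weighted subgraphs [5, 6]. For example, [6] alternates between optimizing weights and probabilities. Choosing a fixed number of edges to maximize algebraic connectivity is NP-hard [7], but that objective becomes concave once edges may be chosen fractionally. Our lower bounds must instead hold against every randomized design. We know of no earlier approximation scheme or hardness proof for MATCHA's joint problem.

We borrow three general techniques: linearizing non-concave terms on a grid [9], Maurey's sampling argument [10], and grouping clauses in reductions from Gap-ETH [11]. The example in Theorem 1 is a relative of the matched cliques in [8].

## 2 Problem Formulation and Preliminaries

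Let $\mathcal G$ be a connected simple graph with $m\ge2$ nodes and maximal degree $\Delta$. Its edges are partitioned into nonempty matchings with Laplacians $L_1,\dots,L_M$. Each satisfies $L_j^2=2L_j$. We write
$$J=\tfrac1m\mathbf 1\mathbf 1^\top,\qquad A(y)=\sum_jy_jL_j,\qquad R=M-\Delta+2 .$$
The edge coloring algorithm [12] suggested in [1] gives $R\le3$.

**Sampling Designs.** A design is the distribution of a mixing matrix $W$, which is drawn independently in each iteration. We consider three classes.

- *Bernoulli designs* are those of MATCHA: $W=I-A(y)$, where $y_j=\alpha\mathsf B_j$, $\alpha>0$, and the $\mathsf B_j\sim\mathrm{Bernoulli}(p_j)$ are independent.
- *Correlated designs* have $W=I-A(y)$ for any random $y\in[0,\infty)^M$ with finite second moments. They include the Bernoulli designs.
- *Edge-weighted designs* allow any random symmetric doubly stochastic $W$ whose entries are nonnegative and whose off-diagonal support lies in $\mathcal G$.

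**Communication Time Model.** A matching is *active* if one of its edges has positive weight. As in [1], each active matching takes one unit of time. A design is *feasible* if its expected number of active matchings is at most a given rational $b>0$. In the notation of [1], $b=C_bM$.

**The Objective.** Put $Q=I-\mathbb E[W^2]$ and $\rho=\|\mathbb E[W^2]-J\|$. The gap of a design is
$$\gamma=1-\rho=\min_{f\perp\mathbf 1,\ \|f\|=1}f^\top Qf .$$
For a Bernoulli design, set $q=\alpha p$. The second-moment calculation of [1] then reads
$$Q(q,\alpha)=2A(q)-A(q)^2-2\sum_jq_j(\alpha-q_j)L_j. \tag{1}$$

Let $\mathrm{OPT}_{\rm B}$, $\mathrm{OPT}_{\rm C}$ and $\mathrm{OPT}_{\rm E}$ be the suprema of $\gamma$ over feasible designs in the three classes. A *$(1-\varepsilon)$-approximation* for a class returns a feasible design in that class with at least $1-\varepsilon$ times the optimal gap. The output is a rational pair $(p,\alpha)$ or an explicit list of rational matrices and probabilities. Running times omit a fixed polynomial in the input length.

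## 3 Joint Tuning of Probabilities and Mixing Weight

The *two-stage design* of [1] picks a feasible $p$ maximizing $\lambda_2(A(p))$, and then picks the best $\alpha$. We first record what this can lose.

**Theorem 1 (Loss of separate tuning).** *Every two-stage design has gap at least $\mathrm{OPT}_{\rm B}/(4(b+1))$. For every $b\ge2$, there is an instance with $M=\Delta$ on which $\mathrm{OPT}_{\rm B}\ge1/18$, while every two-stage design has gap at most $4/b$.*

For fixed $\alpha$, the only non-concave part of (1) is $2\sum_jq_j^2L_j$. This part matters only for large coordinates of $q$, and there are few of them. Indeed, a node of maximal degree meets almost every matching, and too much weight at that node destroys the gap. This leads to the following algorithm, with $r=\lceil8/\varepsilon\rceil$.

**Step 1: Enumerating the Large Weights.** List all pairs $(a,z)$ with $a\in\{1/r,2/r,\dots,1\}$, $z\in\mathbb Z_{\ge0}^M$ and $\sum_jz_j\le Rr$.

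**Step 2: Solving a Concave Problem.** For each pair, define
$$Q_z(q,a)=Q(q,a)-2\sum_j(q_j-z_j/r)^2L_j .$$
Maximize its smallest eigenvalue on $\mathbf 1^\perp$, subject to $0\le q_j\le a$ and $\sum_jq_j\le ab$. The terms $q_j^2L_j$ cancel, so this objective is concave in $q$.

**Step 3: Returning the Best Design.** For the pair with the largest value, output $\alpha=a$ and $p=q/a$.

**Theorem 2 (Joint tuning).** *For $0<\varepsilon<1$, this algorithm is a $(1-\varepsilon)$-approximation for Bernoulli designs and runs in time $(M+1)^{O(R/\varepsilon)}$.*

## 4 Further Optimizing over Correlated Designs

A correlated design may occasionally use many matchings with a large total weight, so its outcomes cannot be enumerated directly. We replace every outcome by a sparse one. We then repair the loss with rare iterations that average over a single matching.

**Theorem 3 (Correlated designs).** *For $0<\varepsilon<1$, there is a $(1-\varepsilon)$-approximation for correlated designs that runs in time $(M+1)^{O(R^2/\varepsilon)}$. Whatever the budget, its output never activates more than $\lceil12R^2/\varepsilon\rceil$ matchings in one iteration.*

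Theorems 1–3 are proved in Appendix A.

## 5 Lower Bound Analysis

Let $\kappa$-Gap-3SAT be the following problem. Given a 3-CNF formula with $N$ clauses, distinguish the case where it is satisfiable from the case where every assignment violates at least $\kappa N$ clauses. By the PCP theorem [13], this is NP-hard for some constant $\kappa>0$. Our running-time bound uses the standard exponential version of that statement.

**Assumption 1 (Gap-ETH [14, 15]).** *There are $\kappa,\beta>0$ such that no algorithm solves $\kappa$-Gap-3SAT in time $O(2^{\beta N})$.*

**Theorem 4 (Hardness with $\Delta$ matchings).** *The following hold for both Bernoulli and correlated designs, even on instances with $M=\Delta$.*

1. *Deciding whether the optimal gap exceeds a given rational number is NP-hard. Unless P = NP, no $(1-\varepsilon)$-approximation runs in time polynomial in the input length and $1/\varepsilon$.*
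2. *Under Assumption 1, there are $c_0,\varepsilon_0>0$ such that, for each fixed $\varepsilon\le\varepsilon_0$, no $(1-\varepsilon)$-approximation runs in time $O(m^{c_0/\varepsilon})$.*

**Corollary 1 (Optimal exponent).** *Under Assumption 1, for decompositions with $M\le\Delta+1$, the time needed for a $(1-\varepsilon)$-approximation in either class is $m^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$.*

The approximation schemes use two features of MATCHA: few matchings, and one weight per matching. Neither can be dropped.

**Theorem 5 (Hardness at constant accuracy).** *There is a constant $\varepsilon_1>0$ such that, unless P = NP, no polynomial-time $(1-\varepsilon_1)$-approximation exists for*

1. *Bernoulli or correlated designs with unrestricted $M$, even on graphs of bounded degree;*
2. *edge-weighted designs, even when $M=\Delta$.*

**Source of the Hardness.** Consider a long path whose edges have random weights $w,w',w,w',\dots$. Its slowest mode bounds the gap by a multiple of
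$$\mathbb E\big[w+w'-\tfrac12(w-w')^2\big].$$
The last term penalizes imbalance in each individual iteration, so a design cannot pass this test by being balanced only on average. We let matchings represent partial assignments of a formula and use paths to test their consistency. A nearly optimal design must then sample nearly satisfying assignments. Appendix B gives the proofs.

## 6 Concluding Remarks

The joint problem posed in [1] is NP-hard. On MATCHA's own decompositions it can nevertheless be solved to any fixed accuracy in polynomial time, and Gap-ETH determines the order of the exponent. The schemes are complexity results, and we do not claim that they are practical for small $\varepsilon$. Our lower bounds concern the criterion $\rho$ for a given decomposition. They do not cover the choice of the decomposition, the realized training loss, or the full-spectrum criterion proposed in [16].

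## Appendix A: Proofs of Theorems 1–3

### A.1 Lemmas

**Lemma 1.** *Let a feasible correlated design have $\gamma>0$. Put $H=\sum_jy_j$ and $\nu=\Pr(y\ne0)$. Then*
$$\nu\le\min\{1,b\},\qquad \mathbb EH^2\le R^2\nu,\qquad \mathbb EH\le R\nu .$$
*If the design is Bernoulli, then also $\alpha<1$.*

*Proof.* The first inequality follows from feasibility. For a node $u$, let $H_u=\sum_{j\sim u}y_j$, where the sum runs over the matchings that meet $u$. Since $\mathcal G$ is simple,
$$\|We_u\|^2=(1-H_u)^2+\sum_{j\sim u}y_j^2 .$$
Also $Q\succeq\gamma(I-J)$, so $\mathbb E\|We_u\|^2<1$. Hence
$$\mathbb EH_u^2+\sum_{j\sim u}\mathbb Ey_j^2\le2\,\mathbb EH_u .$$
Cauchy–Schwarz gives $\mathbb EH_u\le(\nu\,\mathbb EH_u^2)^{1/2}$, and thus $\mathbb EH_u^2\le4\nu$. Since $2H_u-H_u^2\le\mathbb 1\{y\ne0\}$, we also get $\mathbb Ey_j^2\le\nu$ for every $j$.

A node of maximal degree misses exactly $M-\Delta$ matchings. Minkowski's inequality therefore gives $(\mathbb EH^2)^{1/2}\le R\sqrt\nu$, and Cauchy–Schwarz gives the bound on $\mathbb EH$.

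In a Bernoulli design, a node with $d$ active edges has $\|We_u\|^2=(1-\alpha d)^2+\alpha^2d$. If $\alpha\ge1$, this is at least $1$ for every integer $d\ge0$, a contradiction. ∎

**Lemma 2.** *A Bernoulli design satisfies $\gamma\le2\alpha\lambda_2(A(p))$. If $\sum_jp_j\le t$ and $\alpha=1/(2(t+1))$, then $\gamma\ge\lambda_2(A(p))/(2(t+1))$.*

*Proof.* We have $A(p)^2\preceq2tA(p)$ whenever $\sum_jp_j\le t$. By (1),
$$2\alpha\big(1-\alpha(t+1)\big)A(p)\preceq Q\preceq2\alpha A(p).\qquad∎$$

**Numerical accuracy.** A connected graph has algebraic connectivity at least $m^{-2}$. Taking all $p_j=\min\{1,b\}/M$ in Lemma 2 gives
$$\mathrm{OPT}_{\rm C}\ge\mathrm{OPT}_{\rm B}\ge\frac{\min\{1,b\}}{4Mm^2}.$$
Each subproblem below maximizes an efficiently computable concave Lipschitz function over an explicit rational polytope. The ellipsoid method returns a feasible point with additive error $\xi$ in time polynomial in the size of the subproblem and $\log(1/\xi)$ [17]. We take $\xi$ to be $\varepsilon/2$ times the lower bound above. It therefore suffices to prove the ratio $1-\varepsilon/2$ for exact solutions.

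### A.2 Proof of Theorem 1

Let $\Lambda$ be the largest feasible value of $\lambda_2(A(p))$. By Lemmas 1 and 2, $\mathrm{OPT}_{\rm B}\le2\Lambda$, and a two-stage design has gap at least $\Lambda/(2(b+1))$.

For the example, take an even $n\ge b+1$ and attach one leaf to each node of $K_n$. Split $K_n$ into $n-1$ perfect matchings. The leaf edges form one further matching, with probability $p_0$. Then $M=\Delta=n$.

Let $t$ be the total probability of the clique matchings, and let $\mu$ be the algebraic connectivity of their weighted sum on $K_n$. Taking traces shows $\mu\le nt/(n-1)$, with equality for equal probabilities. Diagonalizing the clique Laplacian shows that $\lambda_2(A(p))$ is the smaller eigenvalue of
$$\begin{pmatrix}\mu+p_0&-p_0\\-p_0&p_0\end{pmatrix}.$$
This eigenvalue is at most $p_0\le1$, and it increases strictly with $\mu$ when $p_0>0$. Every maximizer therefore spends the whole budget. If its gap is positive, Lemma 1 gives $\alpha b\le2$, and Lemma 2 gives $\gamma\le4/b$.

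Now take $p_0=t=1$ with equal clique probabilities. Then $\lambda_2(A(p))\ge(3-\sqrt5)/2>1/3$, and Lemma 2 gives a gap of at least $1/18$. ∎

### A.3 Proof of Theorem 2

There are at most $r(M+1)^{Rr}$ pairs $(a,z)$. For each $f$, the function $f^\top Q_z(q,a)f$ is affine in $q$ minus $\|A(q)f\|^2$. Each subproblem is therefore concave. Its solution gives a feasible design whose gap is at least the value of the subproblem, because $Q_z\preceq Q$.

Take any feasible Bernoulli design $(q^*,\alpha^*)$ with gap $\gamma^*>0$ and matrix $Q^*$. Set
$$\theta=1-2/r,\qquad q=\theta q^*,\qquad a=\lceil r\theta\alpha^*\rceil/r,\qquad z_j=\lfloor rq_j\rfloor .$$
By Lemma 1, $\alpha^*<1$ and $\sum_jq_j^*\le R$, so $(a,z)$ is listed. The vector $q$ is feasible for this pair because $a\ge\theta\alpha^*$. From (1),
$$Q(q,\theta\alpha^*)=\theta^2Q^*+2(1-\theta)A(q)=\theta^2Q^*+\tfrac4rA(q).$$
Raising the second argument to $a$ subtracts at most $\frac2rA(q)$. Passing to $Q_z$ subtracts at most another $\frac2rA(q)$, since $(q_j-z_j/r)^2\le q_j/r$. Thus $Q_z(q,a)\succeq\theta^2Q^*$, and the value is at least $(1-4/r)\gamma^*\ge(1-\varepsilon/2)\gamma^*$. ∎

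### A.4 Proof of Theorem 3

Let $r=\lceil12R^2/\varepsilon\rceil$ and $\Phi(y)=2A(y)-A(y)^2$, so that $Q=\mathbb E\Phi(y)$. Let $\mathcal Y$ consist of the vectors $e_j/2$ and all vectors $hz$ with
$$h\in\{1/r,\dots,1\},\qquad z\in\mathbb Z_{\ge0}^M,\qquad \textstyle\sum_jz_j\le r .$$
Then $|\mathcal Y|\le M+r(M+1)^r$, and each member has at most $r$ nonzero entries. The algorithm maximizes $\gamma$ over feasible distributions on $\mathcal Y$. This is a concave problem, since $Q$ and the cost are linear in the distribution.

Take any feasible correlated design with $\gamma>0$. We construct a distribution on $\mathcal Y$ that is almost as good.

*Sparsification.* Given $y$, put $h=\lceil H\rceil/r$. If $0<h\le1$, let $\hat y$ be a sum of $r$ independent vectors, each equal to $he_j$ with probability $y_j/(rh)$ and zero otherwise. Using $L_j^2=2L_j$, we get
$$\mathbb E[A(\hat y)\mid y]=A(y),\qquad \mathbb E[A(\hat y)^2\mid y]=(1-1/r)A(y)^2+2hA(y).$$
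Consequently,
$$\mathbb E[\Phi(\hat y)\mid y]\succeq\Phi(y)-2hA(y). \tag{2}$$
If $h=0$ or $h>1$, put $\hat y=0$. Then (2) still holds, because its right side is negative semidefinite. In all cases $\hat y\in\mathcal Y$, and its support lies in that of $y$.

*Repair.* Add mass $4\mathbb E[hy_j]$ at $e_j/2$ to the law of $\hat y$, for each $j$. Since $\Phi(e_j/2)=L_j/2$, this restores the expected loss in (2). Put $\eta=6R^2/r\le\varepsilon/2$. By Lemma 1 and $R\ge2$, the added mass and the added cost both equal
$$4\mathbb E[hH]\le\frac4r\,\mathbb E[H^2+H]\le\eta\min\{1,b\}.$$
Divide all masses by $1+\eta$ and put the remaining probability at $0$. The resulting design is feasible and has gap at least $\gamma/(1+\eta)\ge(1-\varepsilon/2)\gamma$. ∎

## Appendix B: Proofs of Theorems 4 and 5

### B.1 The Construction

Fix a rational constant $0<c\le\kappa/300$, where $\kappa\le1$ is the constant of Gap-3SAT. Let $\varphi$ have $N\ge2$ clauses, each with exactly three literal occurrences, repetitions allowed. The reduction has two integer parameters $g\ge2$ and $D\ge4$, with $D$ dividing $2g$. Set
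$$k=2g,\qquad b=(1+c)k,\qquad \tau=c/D,\qquad \theta=\tau/12 .$$

**Colors.** Write each clause $g$ times in succession, and cut this list into $g$ *groups* of $N$ entries. A group contains at most $N/g+2$ distinct clauses.

Each group has a *left class* and a *right class* of colors. Each of these two classes has its own color for every assignment to the group's variables that satisfies the group's clauses. Number the colors $1,\dots,M-1$, class by class, and add a color $0$. Thus
$$M\le1+k\,8^{N/g+2}.$$
Partition the $k$ classes into *bundles* of $D$ consecutive classes.

**Tests.** A test is a pair $(S,S')$ of disjoint sets of colors. For every left class $C$ and right class $C'$, include the *balance test* $(C,C')$. For every variable $x$ that occurs in both of their groups, also include the *consistency test*
$$S=C_{x=1}\cup C'_{x=0},\qquad S'=C_{x=0}\cup C'_{x=1},$$
where a subscript restricts to the assignments with that value of $x$.

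A satisfying assignment of $\varphi$ *selects* one color from each class, and exactly one color from each side of each test. If a side of some test is empty, then $\varphi$ is unsatisfiable and we stop.

**A colored multigraph.** Build $\mathcal H$ from the following parts. The even integer $n$ is fixed below.

- Each bundle has a *limiter*: two vertices joined by one parallel edge for each color in the bundle. One of the two vertices is a *port*.
- Each test $(S,S')$ has two *legs*. A leg has vertices $v_0,\dots,v_n$, with port $v_0$. Join $v_{i-1}$ to $v_i$ by one edge for each color in $S$ when $i$ is odd, and by one edge for each color in $S'$ when $i$ is even.
- The *spine* is a path with one vertex per port, and its edges alternate between colors $1$ and $2$. Join each port to its spine vertex by an edge of color $0$.

No vertex meets the same color twice.

**The graph.** Order the vertices of $\mathcal H$. The node set of $\mathcal G$ is $V(\mathcal H)\times\mathbb Z_M$. An edge of color $j$ between $u<v$ gives the edges $\{(u,z),(v,z+j)\}$ for all $z\in\mathbb Z_M$. The graph $\mathcal G$ is simple, degrees are preserved, and its $M$ colors form the matching decomposition. If $D=k$, the port of the single limiter meets every color, so $M=\Delta$.

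The *core* consists of the nodes over the limiters, the spine and the ports. It is connected. Indeed, colors $1$ and $2$ connect all nodes over the first limiter, and every core node has a path to one of these within the core. Hence $\mathcal G$ is connected too.

Let $N_0$ be the size of the core, which does not depend on $n$. Let $n$ be the least even integer with
$$n\ge12N_0^2M^2/\theta^3 .$$
Since $N_0\le M\operatorname{poly}(N,g)$,
$$m\le nN_0\le2^{15N/g}\operatorname{poly}(N,g). \tag{3}$$
The instance can be built in time polynomial in this bound.

Finally, put
$$\lambda=2-2\cos\frac{\pi}{2n+1}\le\frac3{n^2}\le\theta .$$
We use the standard path inequality
$$\sum_{i=1}^n(u_i-u_{i-1})^2\ge\lambda\sum_{i=1}^n(u_i-u_0)^2, \tag{4}$$
which is an equality for $u_i=\sin(i\pi/(2n+1))$.

**Proposition 1.** *If $\varphi$ is satisfiable, then*
$$\mathrm{OPT}_{\rm B}\ge(1-\tau/2)\frac{2\lambda}D,\qquad \mathrm{OPT}_{\rm E}\ge(1-c/2)\lambda .$$
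*If every assignment violates more than a $270c$ fraction of the clauses, then*
$$\mathrm{OPT}_{\rm C}\le(1-\tau)\frac{2\lambda}D,\qquad \mathrm{OPT}_{\rm E}\le(1-c)\lambda .$$

The next two subsections prove the two parts.

### B.2 Satisfiable Formulas

Fix a satisfying assignment. Over each leg, the edges of the selected colors form $M$ disjoint paths of length $n$, each starting in the core. Call them the *selected paths*. Let $\psi(x)=2x-(1+\theta)x^2$.

**Lemma 3.** *Let $d\ge2$ and $\alpha=(1-3\theta)/d$. Let $K$ be a weighted Laplacian of $\mathcal G$ with $\|K\|\le2-5\theta$. Suppose its weights are at least $\alpha$ on the selected paths, and at least $\alpha\omega$ on all edges, where $\omega=\theta/(4M^2)$. Then*
$$\psi(K)\succeq(1-6\theta)\frac{2\lambda}d\,(I-J).$$

*Proof.* Let $f\perp\mathbf 1$ be a unit vector, put $E=f^\top Kf$, and fix a core node $o$. Obtain $\tilde f$ from $f$ by replacing its values on each selected path with the value at the start of that path. By (4),
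$$\|f-\tilde f\|^2\le E/(\alpha\lambda).$$
Every entry of $\tilde f$ is a value of $f$ in the core. Applying Cauchy–Schwarz along a path in the core gives
$$\|\tilde f-f(o)\mathbf 1\|^2\le\frac{mN_0E}{\alpha\omega}\le\frac{\theta^2E}{\alpha\lambda},$$
where we used $\lambda mN_0/\omega\le12N_0^2M^2/(n\theta)\le\theta^2$. Since $\|f-f(o)\mathbf 1\|\ge1$, it follows that
$$\lambda_2(K)\ge x_0:=\alpha\lambda/(1+\theta)^2 .$$

The function $\psi$ is concave, so it suffices to check the two ends of $[x_0,2-5\theta]$. As $x_0\le\theta$,
$$\psi(x_0)\ge2x_0(1-\theta)\ge(1-6\theta)\frac{2\lambda}d .$$
At the other end, $\psi(2-5\theta)=(2-5\theta)(3\theta+5\theta^2)\ge3\theta\ge2\lambda/d$. ∎

Put $\delta=\theta/M$. For symmetric $K$ and $P$, we will use
$$(K\pm P)^2\preceq(1+\theta)K^2+(1+1/\theta)P^2. \tag{5}$$

**A Bernoulli design.** Set $p_j=1$ for the selected colors and $p_j=\delta$ for the others. Set $\alpha=(1-3\theta)/D\le1/4$. The cost is at most $k+\theta\le b$. Define
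$$P=\frac{\alpha\delta}2\sum_{j\text{ unselected}}L_j,\qquad K=\alpha\sum_{j\text{ selected}}L_j+P .$$
Then $A(q)=K+P$ and $\|P\|\le\alpha\theta$. Each node meets at most $D$ selected colors, so $\|K\|\le2\alpha D+\alpha\theta\le2-5\theta$.

The last term subtracted in (1) is at most $4\alpha P$, and $(1+1/\theta)P^2\preceq2\alpha P$. By (5),
$$Q\succeq\psi(K)+(2-6\alpha)P\succeq\psi(K).$$
Lemma 3 with $d=D$ gives the bound on $\mathrm{OPT}_{\rm B}$.

**An edge-weighted design.** Let $A_1$ be the Laplacian of the selected paths with weight $\alpha=(1-3\theta)/2$, and let $L=\sum_jL_j$. Use $W=I-A_1$ with probability $1-\delta$, and $W=I-L/(2M)$ otherwise. Both matrices are nonnegative and doubly stochastic. The cost is at most $k+\theta\le b$.

Put $P=\delta L/(8M)$ and $K=A_1+P$. Then $\|P\|\le\theta/4$ and $\|K\|\le2-5\theta$. Using $L/(2M)\preceq I$ and then (5),
$$Q\succeq(1-\delta)\big(2A_1-A_1^2+4P\big)\succeq(1-\delta)\psi(K).$$
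Lemma 3 with $d=2$ gives $\gamma\ge(1-7\theta)\lambda\ge(1-c/2)\lambda$. This proves the first part of Proposition 1.

### B.3 Recovering an Assignment

Call a node *odd* if it lies over a leg vertex $v_i$ with $i$ odd. For such a node, let $w$ and $w'$ be the total random weights of its edges to the nodes over $v_{i-1}$ and $v_{i+1}$, respectively.

**Lemma 4.** *Let a design in any of the three classes have $\gamma>0$. For every test, some odd node over its two legs satisfies*
$$\mathbb E\big[w+w'-\tfrac12(w-w')^2\big]\ge\gamma(1-\lambda)/\lambda .$$

*Proof.* Start from $u_i=\sin(i\pi/(2n+1))$. For odd $i$, replace $u_i$ by $(u_{i-1}+u_{i+1})/2=(1-\lambda/2)u_i$. This does not increase the left side of (4). It leaves at least a fraction $(1-\lambda/2)^2\ge1-\lambda$ of the squared norm.

Let $f$ take these values over one leg, their negatives over the other leg, and zero elsewhere. Then $f\perp\mathbf 1$, and $f$ vanishes over the ports. At an odd node $v$, the two adjacent increments of the sequence are equal, say to $t_v$. By construction,
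$$\sum_{v\text{ odd}}2t_v^2\le\frac{\lambda}{1-\lambda}\|f\|^2 .$$

Write $A=I-W$. Each edge on which $f$ varies meets exactly one odd node, so
$$f^\top Af=\sum_{v\text{ odd}}(w_v+w'_v)t_v^2 .$$
At an odd node, $(Af)(v)=(w_v-w'_v)t_v$. Dropping the other coordinates of $Af$ gives
$$\gamma\|f\|^2\le\mathbb E\big[2f^\top Af-\|Af\|^2\big]\le\sum_{v\text{ odd}}2t_v^2\;\mathbb E\big[w_v+w'_v-\tfrac12(w_v-w'_v)^2\big].$$
The largest of these expectations has the claimed size. ∎

We use two random tests, both independent of $W$.

- The *random balance test* chooses $C$ and $C'$ independently and uniformly.
- The *random consistency test* chooses a uniform literal occurrence in the list of clauses. Let $x$ be its variable and $C$ the left class of its group. It then chooses a uniform occurrence of $x$, and lets $C'$ be the right class of that occurrence's group.

All groups contain the same number of occurrences. In both tests, therefore, $C$ is uniform among the left classes and $C'$ is uniform among the right classes.

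Say that a consistency test *succeeds* if $C$ and $C'$ each have exactly one active color, and these two assignments agree on $x$.

**Lemma 5.** *If the random consistency test fails with probability at most $90c$, then some assignment violates at most a $270c$ fraction of the clauses.*

*Proof.* Draw $W$. For each variable, choose one uniform occurrence. If the right class of its group has exactly one active color, use the value given by that color. Otherwise use $0$.

Pairing a uniform literal occurrence with the chosen occurrence of its variable reproduces the random consistency test. If all three occurrences in a clause succeed, the assignment agrees there with a color of the clause's left class, and so satisfies the clause. By a union bound, the expected violated fraction is at most $3\cdot90c$. ∎

Let $Z$ be the number of active colors in a class chosen uniformly from all $k$ classes. Feasibility gives $\mathbb EZ\le1+c$, and hence
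$$\Pr(Z\ge2)\le\mathbb EZ-1+\Pr(Z=0)\le c+\Pr(Z=0). \tag{6}$$

**Correlated designs.** Suppose a feasible correlated design has $\gamma\ge(1-\tau)2\lambda/D$. Write $y(S)=\sum_{j\in S}y_j$. Since $\lambda\le\tau$, Lemma 4 shows that every test satisfies
$$\mathbb E\big[y(S)+y(S')-\tfrac12(y(S)-y(S'))^2\big]\ge\frac2D(1-2\tau). \tag{7}$$

Next consider a limiter, and let $T$ be the total weight of the colors in its bundle. Let $f$ equal $1$ over its port, $-1$ over its other vertex, and $0$ elsewhere. Over these two vertices, $Wf$ equals $1-2T-y_0$ and $2T-1$, respectively. Since $y_0,T\ge0$,
$$\frac{\|Wf\|^2}{\|f\|^2}\ge(2T-1)_+^2\ge1+4(T-1)+3(T-1)^2 .$$
For $T\ge1/2$, the last inequality has slack $(T-1)^2$. For $0\le T\le1/2$, its right side is $T(3T-2)\le0$.

The left side has expectation at most $1$. Let $\bar T$ be the average of $T$ over the bundles. Averaging and using convexity, we get
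$$3\,\mathbb E(\bar T-1)^2\le4(1-\mathbb E\bar T). \tag{8}$$
In particular, $\mathbb E\bar T\le1$.

Put $U_C=D\,y(C)$. The average of $U_C$ over all classes is $\bar T$. For either random test, $S\cup S'=C\cup C'$, so $\mathbb E[y(S)+y(S')]=2\mathbb E\bar T/D$. Averaging (7) over either random test therefore gives
$$\mathbb E\bar T\ge1-2\tau,\qquad D^2\,\mathbb E\big(y(S)-y(S')\big)^2\le8\tau D=8c. \tag{9}$$
By (8) and $D\ge4$, we have $\mathbb E(\bar T-1)^2\le8\tau/3\le c$.

For fixed $y$, let $\mu_1,\mu_2$ and $V_1,V_2$ be the means and variances of $U$ over the left and right classes. The random balance test gives $(U_C-U_{C'})^2$ the mean $V_1+V_2+(\mu_1-\mu_2)^2$. The variance of $U$ over all classes is $(V_1+V_2)/2+(\mu_1-\mu_2)^2/4$, which is at most half of that. For a uniform class, (9) now yields
$$\mathbb E(U-1)^2\le4c+c=5c,\qquad\text{so}\qquad\Pr(U<1/2)\le20c .$$

Call a class *good* if it has exactly one active color and $U\ge1/2$. Since $Z=0$ implies $U=0$, (6) shows that a uniform class fails to be good with probability at most $20c+21c=41c$. Thus both classes in the random consistency test are good with probability at least $1-82c$.

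If both are good and they disagree on $x$, then
$$D\,|y(S)-y(S')|=U_C+U_{C'}\ge1 .$$
By (9), this has probability at most $8c$. The test therefore fails with probability at most $90c$, and Lemma 5 applies.

**Edge-weighted designs.** Suppose a feasible edge-weighted design has $\gamma\ge(1-c)\lambda$. Fix a test, and let $\sigma$ be the probability that one of its two sides has no active color.

Double stochasticity gives $w+w'\le1$. The quantity inside the expectation in Lemma 4 is therefore always at most $1$. It is at most $1/2$ when $w$ or $w'$ is zero. Hence
$$1-\sigma/2\ge(1-c)(1-\lambda)\ge1-2c,$$
so $\sigma\le4c$.

The balance tests now give $\Pr(Z=0)\le4c$, and (6) gives $\Pr(Z\ne1)\le9c$. If two classes each have one active color and these disagree on $x$, then one side of their consistency test has no active color. The random consistency test thus fails with probability at most $18c+4c\le90c$, and Lemma 5 applies again. This completes the proof of Proposition 1. ∎

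### B.4 Choosing the Parameters

Recall that $\mathrm{OPT}_{\rm B}\le\mathrm{OPT}_{\rm C}$. On a satisfiable formula, a $(1-\tau/4)$-approximation for either class returns a gap of at least $(1-3\tau/4)2\lambda/D$. On a no-instance of $\kappa$-Gap-3SAT, every feasible design in these classes has gap at most $(1-\tau)2\lambda/D$. The returned gap can be evaluated to the required accuracy in polynomial time, so such an approximation solves $\kappa$-Gap-3SAT. Likewise, so does a $(1-c/4)$-approximation for edge-weighted designs.

*Proof of Theorem 4.* For the first part, take $g=N$ and $D=2N$. Then $M=\Delta$, the instance has polynomial size by (3), and $1/\tau=O(N)$. A rational threshold between the two bounds of Proposition 1 gives NP-hardness. A fully polynomial approximation scheme would solve $\kappa$-Gap-3SAT in polynomial time.

For the second part, fix $\varepsilon\le c/16$, and take
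$$g=\lfloor c/(8\varepsilon)\rfloor,\qquad D=2g .$$
Then $M=\Delta$, $\varepsilon\le\tau/4$ and $g\varepsilon\ge c/16$. By (3), an approximation running in time $O(m^{c_0/\varepsilon})$ would solve $\kappa$-Gap-3SAT in total time
$$2^{O((c_0+\varepsilon)N/c)}\operatorname{poly}(N).$$
This includes building the instance and evaluating the output, and the constant in the exponent is absolute. For sufficiently small $c_0$ and $\varepsilon_0$, it contradicts Assumption 1. ∎

*Proof of Theorem 5.* For the first part, take $g=2N$ and $D=4$. Every class then has constant size, so $\Delta$ is bounded and the instance has polynomial size. The accuracy $\tau/4=c/16$ is a constant.

For the second part, take $g=N$ and $D=2N$. Then $M=\Delta$, the instance has polynomial size, and the accuracy needed for edge-weighted designs is $c/4$. Both parts follow with $\varepsilon_1=c/16$. ∎
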